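# Near-Optimal Error Amplification in Agnostic Recovery of Graph-Induced Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

A surrogate fitted from simulator calls can be far less accurate than the best model in its class. For order-$d$ models supported on the cliques of an interaction graph, the known recovery theorem amplifies the best uniform error by $2+2^d\Gamma$, where $\Gamma$ is the largest number of model terms in a deployment of size $k$. Generic experimental design gives $O(\sqrt D)$, where $D$ is the model dimension. We show that both bounds can be polynomially far from optimal. Fewer than $4D$ fixed queries give an amplification controlled by the clique density at scale $k^2$. For connected footprints with bag load at most $k$, this is $O_d(\sqrt{k\Gamma})$. For every interaction graph, a covering number characterizes the optimal amplification, up to logarithms and a polynomial change of budget. We also determine the worst case over shortlist size, deployment size, bag load and shadow span up to logarithms. For large shortlists of load at most $k$, we determine it up to constants. The lower bounds apply to the deployment regret of adaptive randomized algorithms.

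## 1 Introduction

A model class can contain an accurate surrogate that the chosen queries fail to find. Each simulator value carries a small model error, and a fitting rule may add many of these errors into one prediction. An optimizer is then drawn to the deployment where they accumulate. Repeating a query does not help, because the error is not noise. How much of this loss can a better choice of queries remove?

We study this question for the graph-induced surrogates of Anonymous (2026), cited below as A26. Their main recovery result, Theorem 1, queries the empty set and every clique of size at most $d$, and applies Möbius inversion. If the objective is within $\varepsilon$ of the model class, these $D$ queries give uniform error $(2+2^d\Gamma)\varepsilon$. A26 show that $D$ queries are needed to identify the coefficients, but give no lower bound on the factor multiplying $\varepsilon$. We call this factor the amplification.

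Our analysis has three steps. **First**, we remove candidates that lie in few cliques and choose a separate design for the marginal effect of each. **Next**, we show that subsets of one feasible set control all coefficients inside it in Euclidean norm. Random signs show that no algorithm can do much better than combine such estimates. **Finally**, we solve the resulting covering problem in the worst case over tree decompositions. Our contributions are:

1. **Smaller error at a linear budget.** Fewer than $4D$ queries give a new bound for every graph (Theorem 1). At bag load $\eta\le k$, the worst-case amplification falls from order $k\eta^{d-1}$ to order $k\eta^{(d-1)/2}$.
2. **A characterization for every graph.** One covering number bounds recovery error from above and deployment regret from below (Theorem 3).
3. **Matching bounds in the topology parameters.** We find the optimal dependence on shortlist size, deployment size, load and span up to logarithms (Theorem 4), and the exact logarithm for large shortlists (Theorem 5).

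## 2 Related Work

**Clique queries and polynomial surrogates.** The model class and the topology parameters come from A26. Erginbas et al. (2026) study exact recovery of sparse Möbius expansions. Van Doornmalen et al. (2026) determine the sample complexity of uniformly learning low-degree polynomials under independent noise. Our errors are deterministic, and every query must have size at most $k$.

**Misspecified linear models and sampling projections.** For an arbitrary $D$-dimensional class, Lattimore et al. (2020) obtain amplification $O(\sqrt D)$ from $O(D\log\log D)$ queries. Building on Du et al. (2020), they show that this is nearly optimal for worst-case features. The same order is attained with $2D$ queries (Krieg et al., 2024; see also Chkifa et al., 2026), and we use that result as a subroutine. Lattimore et al. also characterize estimation by a norming constant, and note that they have no corresponding lower bound for maximization. For clique features, we replace that constant by a combinatorial quantity and prove a maximization lower bound.

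**Approximate modularity.** For $d=1$ and unrestricted sets on $r$ elements, Chierichetti et al. (2015) and Feige et al. (2017) prove an upper bound $O(\sqrt r)$ and a polynomial-query lower bound $\Omega(\sqrt{r/\log r})$. We borrow their device of hiding a random model by erasing its small values. Our results add interactions and a size constraint.

**Decompositions and covering norms.** Charging cliques along a vertex elimination order is classical (Chiba and Nishizeki, 1985), as is the chordality of subtree intersection graphs (Gavril, 1974). Our covering cost is the overlapping group norm of Jacob et al. (2009), evaluated on the cliques of a deployment. We use these tools to control error rather than running time or sparsity.

## 3 Graph-Induced Recovery with Near-Optimal Amplification

### 3.1 Recovery contract

Let $H$ be a graph on a shortlist $S$ of size $r$, and let $1\le d\le k\le r$. The feasible sets are $\mathcal X=\{B\subseteq S:|B|\le k\}$. Write $\mathcal C[W]$ for the nonempty cliques of size at most $d$ contained in $W$. Put

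$$\mathcal C=\mathcal C[S],\qquad D=1+|\mathcal C|,\qquad \Gamma=\max_{B\in\mathcal X}|\mathcal C[B]|.$$

The model class $\mathcal G$ consists of the functions

$$G(B)=\theta_\varnothing+\sum_{U\in\mathcal C[B]}\theta_U .$$

For a family $\mathcal Q$, let $\|f\|_{\mathcal Q}=\max_{B\in\mathcal Q}|f(B)|$. The objective is an arbitrary $F:\mathcal X\to\mathbb R$, with model error $\varepsilon^\star(F)=\min_{G\in\mathcal G}\|F-G\|_{\mathcal X}$. A query returns $F(B)$ for one feasible $B$.

Two quantities measure what $q\ge1$ queries can achieve.

- $\mathrm{Err}_q(H)$ is the infimum of the $\alpha$ for which some fixed family of at most $q$ queries yields $\widehat G\in\mathcal G$ with $\|F-\widehat G\|_{\mathcal X}\le\alpha\,\varepsilon^\star(F)$ for every $F$.
- $\mathrm{Reg}_q(H)$ is the minimax value of $\mathbb E[\max_{\mathcal X}F-F(\widehat B)]$ over objectives with $\varepsilon^\star(F)\le1$. Here $\widehat B\in\mathcal X$ is the output of an adaptive randomized algorithm making at most $q$ queries.

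Deploying a maximizer of $\widehat G$ shows that $\mathrm{Reg}_q\le2\,\mathrm{Err}_q$. We therefore bound $\mathrm{Err}$ from above and $\mathrm{Reg}$ from below. In this notation, the earlier guarantees are

$$\mathrm{Err}_D(H)\le2+2^d\Gamma,\qquad \mathrm{Err}_{2D}(H)=O(\sqrt D). \tag{1}$$

For connected footprints, A26 assign each candidate $v$ a subtree $K_v$ of a decomposition tree, called its shadow. Two candidates are adjacent when their shadows meet. We call such an $H$ a *shadow graph*. It has *load* at most $\eta$ if each tree node, or bag, lies in at most $\eta$ shadows. It has *span* at most $h$ if each shadow has at most $h$ nodes. Every family of subtrees arises this way: use $H$ as the base graph and single vertices as footprints.

The symbols $\lesssim$ and $\gtrsim$ hide positive factors depending only on $d$, unless stated otherwise. Proofs are in Appendix B.

### 3.2 Recovery at a linear query budget

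The factor $\Gamma$ is a real cost of Möbius inversion. Choose $B$ with $|\mathcal C[B]|=\Gamma$, and let $F$ be the indicator of the inclusion-maximal members of $\mathcal C[B]$. There are at least $\Gamma/2^d$ of them, and each enters the prediction at $B$ with weight one. The error is thus at least $\Gamma/2^d-1$, although $\varepsilon^\star(F)\le1$.

With other queries, the relevant quantity is the clique density at scale $k^2$:

$$\Lambda=\max_{\varnothing\ne W\subseteq S}|\mathcal C[W]|\cdot\min\Big\{1,\frac{k^2}{|W|}\Big\}.$$

**Theorem 1 (Agnostic recovery from clique density).** *For every graph $H$ there is a family $\mathcal Q\subseteq\mathcal X$ of at most $4|\mathcal C|$ sets with the following property. For every $F$, any minimizer $\widehat G$ of $\|F-G\|_{\mathcal Q}$ over $G\in\mathcal G$ satisfies*

$$\|F-\widehat G\|_{\mathcal X}\le42\sqrt{d\Lambda}\;\varepsilon^\star(F).$$

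*A maximizer of $\widehat G$ has regret at most $84\sqrt{d\Lambda}\,\varepsilon^\star(F)$.*

The fit is a linear program and does not use the value of $\varepsilon^\star$. We always have $\Lambda<D$. Since $\Lambda$, $\Gamma$ and $D$ are determined before any query, one can attain the best of Theorem 1 and (1) within $4|\mathcal C|$ queries.

**Corollary 2 (Bag-load recovery).** *For a shadow graph of load at most $\eta$,*

$$\mathrm{Err}_{4|\mathcal C|}(H)\le42\sqrt d\,\min\{k,\sqrt r\}\,\eta^{(d-1)/2}.$$

*If $\eta\le k$, then also $\mathrm{Err}_{4|\mathcal C|}(H)\lesssim\sqrt{k\Gamma}$.*

Since $\Gamma\ge k$, the second bound replaces $\Gamma$ by its geometric mean with its smallest possible value.

### 3.3 A covering number for every interaction graph

We next ask what is optimal for a given graph. Suppose the cliques of $B$ are split into groups, each lying inside one set of a fixed family $\mathcal W\subseteq\mathcal X$. Charge $\sqrt m$ for a group of $m$ cliques. The fractional version of this cost is

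$$\mathrm{cov}(B,\mathcal W)=\min\Big\{\sum_{W\in\mathcal W}\|\xi_W\|_2:\ \xi_W\in\mathbb R^{\mathcal C[B\cap W]},\ \sum_{W}\xi_W=\mathbf 1_{\mathcal C[B]}\Big\}.$$

Vectors are extended by zero, and the cost is infinite if there is no such decomposition. Define

$$\kappa_q(H)=\min_{\mathcal W\subseteq\mathcal X,\ |\mathcal W|\le q}\ \max_{B\in\mathcal X}\ \mathrm{cov}(B,\mathcal W).$$

**Theorem 3 (Covering characterization).** *Let $L=\ln(q+1)+d+1$. For every graph $H$ and every $q\ge1$,*

$$\mathrm{Err}_{2q(1+\Gamma)}(H)\le5(d+1)6^{d+1}\,\kappa_q(H),\qquad \mathrm{Reg}_q(H)\ge\frac{\kappa_{(q+1)D^2}(H)}{11\,(4L)^{d/2}}-2 .$$

Combining the two inequalities gives

$$\mathrm{Err}_{2(q+1)D^3}(H)\lesssim L^{d/2}\big(1+\mathrm{Reg}_q(H)\big).$$

On every graph, then, a fixed design can learn the whole objective almost as accurately as an adaptive randomized algorithm can optimize it, at a polynomial cost in queries.

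### 3.4 Topology-controlled amplification

A26 control the query count through load and span. The same parameters determine the worst-case amplification. For $d\ge2$, $1\le\eta\le r$ and $h\ge1$, put

$$R=\min\Big\{r,\ k^2,\ \frac{k^2}{\eta}+h(k+\eta)\Big\},\qquad \Phi=\sqrt R\,\min\{k,\sqrt\eta\}^{d-1}.$$

**Theorem 4 (Optimal dependence on load and span).** *Let $d\ge2$, and consider shadow graphs on $r$ candidates with load at most $\eta$ and span at most $h$.*

*(a) Every such graph satisfies $\mathrm{Err}_q(H)\lesssim\Phi\log(2\eta)$ for $q=4\min\{r,h\eta\}\,|\mathcal C|$. If $R=\min\{r,k^2\}$, then $\mathrm{Err}_{4|\mathcal C|}(H)\lesssim\Phi$.*

*(b) Some such graph satisfies $1+\mathrm{Reg}_q(H)\gtrsim\Phi/\log^d(2q)$ for all $q\ge1$.*

The condition $R=\min\{r,k^2\}$ holds whenever $h\ge k$. In that case $4|\mathcal C|$ fixed queries match, up to logarithms, the best worst-case guarantee of any algorithm with a polynomial budget.

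A logarithmic loss in (b) is unavoidable, because additional queries do help. For large shortlists we can say exactly how much.

**Theorem 5 (Exact order at polynomial budgets).** *Fix $d\ge2$ and $\gamma\ge d+1$. Let $\eta\le k$, $r\ge k^3$ and $r^{d+1}\le q\le r^\gamma$. Over shadow graphs on $r$ candidates with load at most $\eta$, the maxima of $1+\mathrm{Err}_q(H)$ and of $1+\mathrm{Reg}_q(H)$ are both*

$$\Theta_{d,\gamma}\Big(k\Big(1+\frac{\eta}{\log r}\Big)^{(d-1)/2}\Big).$$

## 4 Comparison of Guarantees

Table 1 evaluates the bounds for $r\ge k^2$. In every row, the dimension bound in (1) has worst-case order $\sqrt r\,\eta^{(d-1)/2}$, which grows with the shortlist.

Table 1: Worst-case amplification for fixed $d\ge2$. The last column is optimal up to logarithms at polynomial budgets.

| Regime | Clique queries (A26) | Theorem 4 |
|---|---|---|
| $h\eta\le k$ | $k\eta^{d-1}$ | $k\eta^{(d-2)/2}$ |
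| $\eta\le k$ and $k/\eta\le h\le k$ | $k\eta^{d-1}$ | $\sqrt{hk}\,\eta^{(d-1)/2}$ |
| $\eta\le k\le h$ | $k\eta^{d-1}$ | $k\eta^{(d-1)/2}$ |
| $k\le\eta\le k^2$ | $k^d$ | $\min\{k,\sqrt{h\eta}\}\,\eta^{(d-1)/2}$ |
| $\eta\ge k^2$ | $k^d$ | $k^d$ |

**Where the gain is large.** Take $\eta=k$ and $r\ge k^{d+1}$. Both earlier bounds have worst-case order at least $k^d$. Corollary 2 gives $k^{(d+1)/2}$. With bounded span, Theorem 4 gives $k^{d/2}\log k$.

**Where clique queries suffice.** At load $\eta\ge k^2$, Theorem 4(b) shows that the order obtained by A26 is optimal in the worst case, up to logarithms. Their main experiments use $k=4$ and nearly complete graphs on 24 candidates. We claim no gain at that scale.

## 5 Conclusion

The amplification of model error depends on how economically a fixed family of feasible sets covers the cliques of each deployment. Better queries improve polynomially on both Möbius inversion and the generic dimension bound, and adaptivity adds little at polynomial budgets.

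Three limits remain. Theorem 1 uses up to four times as many queries as clique recovery, and we do not know whether exactly $D$ suffice. The span-dependent design uses a larger polynomial budget. Our results concern query complexity, and computing the designs may require enumerating $\mathcal X$.

## References

Anonymous. Certified end-to-end graph-induced surrogate compression for black-box local intervention. Submission to ICLR 2027, 2026.

J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6), 2012. arXiv:0808.0163.

N. Chiba and T. Nishizeki. Arboricity and subgraph listing algorithms. *SIAM Journal on Computing*, 14(1), 1985.

F. Chierichetti, A. Das, A. Dasgupta, and R. Kumar. Approximate modularity. In *FOCS*, 2015.

A. Chkifa, M. Dolbeault, D. Krieg, and M. Ullrich. Constructive discretization and approximation in reproducing kernel Hilbert spaces. arXiv:2602.18719, 2026.

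J. van Doornmalen, M. Molina, V. Verdugo, and J. Verschae. Tight $L_\infty$ sample complexity for low-degree and sparse Boolean polynomials. arXiv:2606.17319, 2026.

S. S. Du, S. M. Kakade, R. Wang, and L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? In *ICLR*, 2020.

Y. E. Erginbas, J. S. Kang, E. Polito, and K. Ramchandran. Adaptive sparse Möbius transforms for learning polynomials. arXiv:2602.06246, 2026.

U. Feige, M. Feldman, and I. Talgam-Cohen. Approximate modularity revisited. In *STOC*, 2017. arXiv:1612.02034.

F. Gavril. The intersection graphs of subtrees in trees are exactly the chordal graphs. *Journal of Combinatorial Theory, Series B*, 16(1), 1974.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

L. Jacob, G. Obozinski, and J.-P. Vert. Group lasso with overlap and graph lasso. In *ICML*, 2009.

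J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 1960.

D. Krieg, K. Pozharska, M. Ullrich, and T. Ullrich. Sampling projections in the uniform norm. arXiv:2401.02220, 2024.

T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. In *ICML*, 2020. arXiv:1911.07676.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

# Appendix

## A Additional Formal Results

We use four published results. In the first two, $V$ is a space of real functions on a finite set $Y$, of dimension at most $n$.

- **Optimal design** (Kiefer and Wolfowitz, 1960). Some probability measure $\nu$ on $Y$ satisfies $\|g\|_Y^2\le n\,\mathbb E_\nu g^2$ for all $g\in V$.
- **Sparsification** (Batson et al., 2012, Theorem 3.1, with parameter 2). For every probability measure $\nu$ on $Y$ there are weights $w_y\ge0$, at most $2n$ of them nonzero, with $\mathbb E_\nu g^2\le\sum_yw_yg(y)^2\le(3+2\sqrt2)^2\,\mathbb E_\nu g^2$ for all $g\in V$.
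- **Hypercontractivity** (O'Donnell, 2014, Theorem 9.21). A polynomial $f$ of degree at most $d$ in independent uniform signs satisfies $\|f\|_p\le(p-1)^{d/2}\|f\|_2$ for $p\ge2$.
- **Sampling without replacement** (Hoeffding, 1963, Theorem 4). The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement.

Call $\mathcal Q\subseteq\mathcal X$ *$N$-norming* if $\|G\|_{\mathcal X}\le N\|G\|_{\mathcal Q}$ for all $G\in\mathcal G$. Lemmas 6 and 7 are known (Lattimore et al., 2020; Krieg et al., 2024), and Lemma 10 is classical. We include their short proofs.

**Lemma 6 (Fitting on a norming family).** *If $\mathcal Q$ is $N$-norming and $\widehat G$ minimizes $\|F-G\|_{\mathcal Q}$ over $\mathcal G$, then $\|F-\widehat G\|_{\mathcal X}\le(1+2N)\varepsilon^\star(F)$.*

**Lemma 7 (Discretization).** *Suppose $V$ contains the constants.*

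*(a) For each probability measure $\nu$ on $Y$, some $Q\subseteq Y$ with $|Q|\le2n$ satisfies $(\mathbb E_\nu g^2)^{1/2}\le6\|g\|_Q$ on $V$.*

*(b) Some $Q\subseteq Y$ with $|Q|\le2n$ satisfies $\|g\|_Y\le6\sqrt n\,\|g\|_Q$ on $V$.*

**Lemma 8 (Coefficient control).** *Let $W$ be a random feasible set. For $U\in\mathcal C\cup\{\varnothing\}$ put $p_U=\Pr(U\subseteq W)$, and let $n$ count the $U$ with $p_U>0$. Some $\mathcal Q\subseteq\mathcal X$ with $|\mathcal Q|\le2n$ satisfies, for all $G\in\mathcal G$,*

$$\Big(\sum_Up_U\theta_U^2\Big)^{1/2}\le\beta\,\|G\|_{\mathcal Q},\qquad\beta=(d+1)6^{d+1}.$$

For an algorithm making at most $q$ queries, let $\mathcal Z$ be the random family of sets that it queries or outputs when $F\equiv0$. Thus $|\mathcal Z|\le q+1$. As before, $L=\ln(q+1)+d+1$.

**Lemma 9 (Hidden cliques).** *Fix $B\in\mathcal X$, a nonnegative vector $c$ supported on $\mathcal C[B]$, and $\sigma>0$. Suppose that, with probability at least $1/2$, every $Z\in\mathcal Z$ satisfies $\sum_{U\in\mathcal C[Z]}c_U^2\le\sigma^2$. Then on some $F$ with $\varepsilon^\star(F)\le1$ the algorithm has expected regret at least*

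$$\frac{\|c\|_1}{11\,\sigma(4L)^{d/2}}-1.$$

For a shadow graph, root the tree and let $\mathrm{top}(v)$ be the node of $K_v$ nearest the root. Order the candidates by decreasing depth of their tops, breaking ties arbitrarily. Let $N[v]$ be the closed neighborhood of $v$. Let $N^+(v)$ be its set of later neighbors, and put $N^+[v]=N^+(v)\cup\{v\}$.

**Lemma 10 (Elimination order).** *At load at most $\eta$, each $N^+[v]$ is a clique of size at most $\eta$.*

## B Proofs

### B.1 Norming Families and Hidden Cliques

#### B.1.1 Proofs of Lemmas 6, 7 and 10

For Lemma 6, let $G^\star$ attain $\varepsilon^\star$. Both $G^\star$ and $\widehat G$ are within $\varepsilon^\star$ of $F$ on $\mathcal Q$. Hence $\|\widehat G-G^\star\|_{\mathcal X}\le2N\varepsilon^\star$, and the triangle inequality gives the claim.

For Lemma 7, apply sparsification and let $Q$ be the support of $w$. Taking $g=1$ gives $\sum_yw_y\le36$, which proves (a). Applying (a) to the optimal design measure proves (b).

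For Lemma 10, let $u\in N^+(v)$. Both tops are ancestors of a node of $K_u\cap K_v$, and $\mathrm{top}(u)$ is no deeper than $\mathrm{top}(v)$. By connectedness, $K_u$ contains $\mathrm{top}(v)$. All shadows of $N^+[v]$ therefore share this node. ∎

#### B.1.2 Proof of Coefficient Control (Lemma 8)

Fix a value of $W$ and consider the multilinear polynomial

$$G_W(x)=\sum_{U\in\mathcal C[W]\cup\{\varnothing\}}\theta_U\prod_{i\in U}x_i.$$

For uniform $y\in\{\pm1\}^W$, Parseval's identity gives $\sum_{U\subseteq W}\theta_U^2=\mathbb E_yG_W(y)^2$.

Let $Y=\{i:y_i=1\}$ and $f_y(t)=G_W(\mathbf 1_Y+t\mathbf 1_{W\setminus Y})$. This polynomial has degree at most $d$, and $f_y(-1)=G_W(y)$. Expand it in the orthonormal Legendre basis $\sqrt{2j+1}\,P_j(2t-1)$ of $L^2[0,1]$. The standard bound $|P_j(-3)|\le(3+\sqrt8)^j\le6^j$ and Cauchy–Schwarz give

$$f_y(-1)^2\le(d+1)^2\,36^d\int_0^1f_y(t)^2\,dt.$$

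For $t\in[0,1]$, form $A$ by adding to $Y$ each element of $W\setminus Y$ independently with probability $t$. Multilinearity gives $f_y(t)=\mathbb E\,G(A)$, so $f_y(t)^2\le\mathbb E\,G(A)^2$.

Now average over $W$, $y$ and uniform $t$, and let $\nu$ be the resulting law of $A$. Then

$$\sum_Up_U\theta_U^2\le(d+1)^2\,36^d\,\mathbb E_\nu G^2.$$

The measure $\nu$ is supported on feasible sets and does not depend on $G$. Terms with $p_U=0$ vanish on its support, so the restriction of $\mathcal G$ has dimension at most $n$. Lemma 7(a) completes the proof. ∎

#### B.1.3 Proof of the Hidden-Clique Bound (Lemma 9)

For $g\in\mathcal G$, define the truncation $Tg=g\cdot\mathbf 1\{|g|>1\}$. It differs from $g$ by at most one, so $\varepsilon^\star(Tg)\le1$. Fix the algorithm's random seed. If $\|g\|_{\mathcal Z}\le1$, the run on $Tg$ coincides with the run on zero, and its output has value zero. Hence

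$$\|g\|_{\mathcal Z}\le1\quad\Longrightarrow\quad\text{the regret on }Tg\text{ is at least }\max_{\mathcal X}g-1. \tag{2}$$

Put $\tau=eL^{d/2}\sigma$ and $M=\|c\|_1/\tau$. For uniform $y\in\{\pm1\}^B$, define $g_y\in\mathcal G$ by

$$g_y(A)=\frac1\tau\sum_{U\in\mathcal C[A\cap B]}c_U\prod_{i\in U}y_i.$$

Consider a seed for which the event in the lemma holds. For each $Z\in\mathcal Z$, hypercontractivity with $p=L$ and Markov's inequality give $\Pr_y(|g_y(Z)|>1)\le e^{-L}$. Thus $\|g_y\|_{\mathcal Z}>1$ has probability at most $(q+1)e^{-L}\le2^{-d-1}$.

The set $B^+=\{i\in B:y_i=1\}$ is feasible. It satisfies $0\le g_y(B^+)\le M$ and $\mathbb E_y\,g_y(B^+)\ge2^{-d}M$. By (2), the regret for this seed, averaged over $y$, is at least

$$2^{-d}M-2^{-d-1}M-1=2^{-d-1}M-1.$$

Regret is nonnegative for every seed, so its average over seeds and signs is at least $2^{-d-2}M-1$. Some fixed $y$ does at least as well as this average. Since $4e<11$, the lemma follows. ∎

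### B.2 Recovery at a Linear Budget

#### B.2.1 Proof of Theorem 1

Start with $W=S$. While $|W|>k^2$, we have $|\mathcal C[W]|\le\Lambda|W|/k^2$. Each clique has at most $d$ vertices, so some $v\in W$ lies in

$$n_v\le d\Lambda/k^2$$

members of $\mathcal C[W]$. Record $W_v=W\setminus\{v\}$ and continue with $W_v$.

Let $W_\circ$ be the final set and $n_\circ=|\mathcal C[W_\circ]|$. Then $1\le n_\circ\le\Lambda$ and $n_\circ+\sum_vn_v=|\mathcal C|$.

For a removed $v$ and a set $A\subseteq W_v$ with $|A|\le k-1$, put

$$\partial_vG(A)=G(A\cup\{v\})-G(A)=\sum_{U\in\mathcal C[A\cup\{v\}],\ v\in U}\theta_U.$$

These functions of $A$ form a space of dimension at most $n_v$. It contains the constants, because $\{v\}\in\mathcal C$. Lemma 7(b) selects at most $2n_v$ sets $A$. Place both $A$ and $A\cup\{v\}$ in $\mathcal Q$. On the whole domain of $\partial_vG$ we then have

$$|\partial_vG|\le12\sqrt{n_v}\,\|G\|_{\mathcal Q}\le\frac{12\sqrt{d\Lambda}}{k}\,\|G\|_{\mathcal Q}.$$

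Apply Lemma 7(b) also to $\mathcal G$ restricted to the feasible subsets of $W_\circ$. This adds at most $2(n_\circ+1)\le4n_\circ$ queries, and gives $|G|\le6\sqrt{2\Lambda}\,\|G\|_{\mathcal Q}$ on those subsets. In total, $|\mathcal Q|\le4|\mathcal C|$.

For feasible $B$, deleting its elements in the order of removal gives

$$G(B)=G(B\cap W_\circ)+\sum_{v\in B\setminus W_\circ}\partial_vG(B\cap W_v).$$

The sum has at most $k$ terms. Hence $\mathcal Q$ is $N$-norming with $N=(6\sqrt2+12)\sqrt{d\Lambda}$. Since $\Lambda\ge1$, we have $1+2N\le42\sqrt{d\Lambda}$, and Lemma 6 gives the error bound. The regret of a maximizer of $\widehat G$ is at most twice the uniform error. ∎

#### B.2.2 Proof of Corollary 2

By Lemma 10, each vertex is the first vertex of at most $\sum_{j<d}\binom{\eta-1}{j}\le\eta^{d-1}$ members of $\mathcal C$. Thus $|\mathcal C[W]|\le|W|\eta^{d-1}$, and $\Lambda\le\min\{r,k^2\}\eta^{d-1}$. This proves the first bound.

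Now let $\eta\le k$. If $k\le|Y|\le3k$, a uniform $k$-subset of $Y$ contains a given $j$-subset, $j\le d$, with probability $\binom kj/\binom{|Y|}j\ge(3e)^{-j}$. Averaging gives $|\mathcal C[Y]|\le(3e)^d\Gamma$.

Take $W\subseteq S$ with $|W|\ge k$. Choose a deepest tree node $t$ whose subtree contains the tops of at least $k$ members of $W$. Each child subtree contains fewer than $k$ such tops. If the child subtrees together contain at least $k$, select them one at a time until the count reaches $k$. Otherwise select the whole subtree of $t$, noting that at most $\eta\le k$ tops equal $t$. In both cases, the members of $W$ with selected tops form a set $P$ with $k\le|P|<2k$.

If $u\in W\setminus P$ has a neighbor in $P$, then $K_u$ meets a selected subtree and has its top outside it. So $t\in K_u$, and there are at most $\eta$ such $u$. All members of $\mathcal C[W]$ meeting $P$ therefore lie in one set of size between $k$ and $3k$.

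Delete $P$ and repeat until fewer than $k$ vertices remain. This yields

$$|\mathcal C[W]|\le\lceil|W|/k\rceil\,(3e)^d\,\Gamma$$

for every $W\subseteq S$. Hence $\Lambda\le(k+1)(3e)^d\Gamma$, and Theorem 1 gives the second bound. ∎

### B.3 Proof of the Covering Characterization (Theorem 3)

**Upper bound.** Assume $\kappa_q<\infty$, and let $\mathcal W$ attain it. Apply Lemma 8 to each fixed $W\in\mathcal W$, and let $\mathcal Q$ be the union of the resulting families. Then $|\mathcal Q|\le2q(1+\Gamma)$. For an optimal decomposition $(\xi_W)$ of $\mathbf 1_{\mathcal C[B]}$, Cauchy–Schwarz gives

$$|G(B)|\le|\theta_\varnothing|+\sum_W|\langle\xi_W,\theta\rangle|\le\beta(1+\kappa_q)\|G\|_{\mathcal Q}.$$

Taking $B$ to be a singleton shows that $\kappa_q\ge1$. Lemma 6 therefore gives amplification at most $5\beta\kappa_q$.

**Lower bound.** Fix an algorithm. Put $\kappa=\kappa_{(q+1)D^2}$, which is finite because $\mathcal W=\mathcal C$ is allowed. Say that $Z$ *exposes* a vector $c$ if $\sum_{U\in\mathcal C[Z]}c_U^2>1$.

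Let $\mathcal N$ consist of the vectors $c\in\{0,1/D,\dots,1\}^{\mathcal C}$ that are supported on $\mathcal C[B]$ for some feasible $B$ and have $\|c\|_1\ge\kappa-1$. Then $|\mathcal N|\le(D+1)^{D-1}\le2^{D(D-1)}$.

We claim that, for some $c\in\mathcal N$, no set of $\mathcal Z$ exposes $c$ with probability at least $1/2$. Suppose not. By a union bound, some realization of $D(D-1)$ independent copies of $\mathcal Z$ exposes every $c\in\mathcal N$. Let $\mathcal W$ consist of all sets in these copies, together with $\mathcal C$. Then $|\mathcal W|\le(q+1)D^2$, so some feasible $B$ has

$$\kappa\le\mathrm{cov}(B,\mathcal W)<\infty.$$

Replacing $\mathbf 1_{\mathcal C[B]}$ by an arbitrary vector in the definition of $\mathrm{cov}$ gives a norm on $\mathbb R^{\mathcal C[B]}$. Its unit ball is the convex hull of the Euclidean unit balls of the spaces $\mathbb R^{\mathcal C[B\cap W]}$. Its dual norm is therefore $c\mapsto\max_W\|c|_{\mathcal C[B\cap W]}\|_2$.

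By duality, some $c\in\mathbb R^{\mathcal C[B]}$ has $\sum_Uc_U\ge\kappa$ and is exposed by no $W\in\mathcal W$. Taking absolute values, we may assume $c\ge0$. Its entries are at most one, because $\mathcal C\subseteq\mathcal W$. Rounding them down to multiples of $1/D$ lowers their sum by less than one. The result is a member of $\mathcal N$ that $\mathcal W$ does not expose, a contradiction.

Lemma 9, applied with $\sigma=1$ to the vector from the claim, proves the lower bound. ∎

### B.4 Load and Span

#### B.4.1 Proof of Theorem 4(a)

If $\eta\ge k^2$, then $\Phi=k^d$. Since $\Gamma\le k^d$, clique queries suffice by (1). If $\eta<k^2$ and $R=\min\{r,k^2\}$, Corollary 2 applies. It remains to construct an $N$-norming family with

$$N^2\lesssim\eta^{d-1}\Big(\frac{k^2}\eta+h(k+\eta)\Big)\log^2(2\eta). \tag{3}$$

**Design.** Put $s=\lfloor k/d\rfloor\ge k/(2d)$ and $m=\min\{k,\eta\}$. For $z\in S$, draw $d$ independent uniform subsets:

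- one subset of $N[z]$, of size $\min\{s,|N[z]|\}$;
- $d-1$ subsets of $N^+[z]$, each of size $\min\{s,|N^+[z]|\}$.

Their union $W_z$ is a random feasible set. Apply Lemma 8 to each $W_z$, and let $\mathcal Q$ be the union of the resulting families.

The family for $z$ has at most $2(1+|\mathcal C[N[z]]|)\le4|\mathcal C[N[z]]|$ sets. Every closed neighborhood has size at most $\min\{r,h\eta\}$, so a given clique lies in $N[z]$ for at most that many $z$. Thus $|\mathcal Q|\le4\min\{r,h\eta\}|\mathcal C|$.

Call $z$ an *anchor* of $U\in\mathcal C$ if the first vertex of $U$ lies in $N[z]$ and the others lie in $N^+[z]$. Matching the vertices of $U$ to different random subsets shows that

$$\Pr(U\subseteq W_z)\ge\rho:=\min\Big\{1,\frac s{h\eta}\Big\}\min\Big\{1,\frac s\eta\Big\}^{d-1}.$$

For any family $\mathcal E$ of cliques anchored at $z$, Lemma 8 and Cauchy–Schwarz now give

$$\Big|\sum_{U\in\mathcal E}\theta_U\Big|\le\beta\sqrt{|\mathcal E|/\rho}\;\|G\|_{\mathcal Q}. \tag{4}$$

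**Assigning cliques to anchors.** Fix a feasible $B$, and let $U\in\mathcal C[B]$ have first vertex $v$. If $U=\{v\}$, put $I_U=\{v\}$. Otherwise let $I_U$ consist of the vertices of $B\cap N^+[v]$ that are no later than the second vertex of $U$. Since $N^+[v]$ is a clique, every $z\in I_U$ is an anchor of $U$.

We have $1\le|I_U|\le m$. The first vertex and the number $|I_U|$ determine the second vertex of $U$, or show that there is none. Hence at most $m^{d-2}$ members of $\mathcal C[B]$ have a given first vertex and a given value of $|I_U|$.

Give the vertices $z\in B$ independent uniform labels $\lambda_z\in[0,1]$. Assign $U$ to the vertex of $I_U$ with the smallest label, and let $n_z$ count the cliques assigned to $z$. By Cauchy–Schwarz, $\sum_z\sqrt{n_z}\le\sqrt{XY}$, where

$$X=\sum_{z\in B}\frac1{\lambda_z+1/m},\qquad Y=\sum_{z\in B}n_z\Big(\lambda_z+\frac1m\Big)=\sum_{U\in\mathcal C[B]}\Big(\min_{z\in I_U}\lambda_z+\frac1m\Big).$$

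The minimum of $w$ labels has mean $1/(w+1)$. Therefore

$$\mathbb EX\le k\ln(m+1),\qquad \mathbb EY\le km^{d-2}\sum_{w=1}^m\Big(\frac1{w+1}+\frac1m\Big)\le km^{d-2}\big(1+\ln(m+1)\big).$$

Since $\mathbb E\sqrt{XY}\le\sqrt{\mathbb EX\,\mathbb EY}$, some assignment satisfies

$$\sum_z\sqrt{n_z}\le km^{(d-2)/2}\big(1+\ln(m+1)\big).$$

**Combining the bounds.** Sum (4) over $z$, and use $|\theta_\varnothing|\le\beta\|G\|_{\mathcal Q}$. This shows that $\mathcal Q$ is $N$-norming with $N^2\lesssim\rho^{-1}k^2m^{d-2}\log^2(2\eta)$. Finally,

$$\frac{k^2m^{d-2}}{\rho}\lesssim\max\Big\{1,\frac{h\eta}k\Big\}\Big(\frac\eta m\Big)^{d-1}k^2m^{d-2}=\eta^{d-1}\max\Big\{\frac{k^2}m,\frac{h\eta k}m\Big\}.$$

The last maximum equals $\max\{k^2/\eta,hk\}$ if $\eta\le k$, and $h\eta$ otherwise. This proves (3), and Lemma 6 completes the proof. ∎

#### B.4.2 Proof of Theorem 4(b)

We begin with a tail bound. Let $J$ be a uniform $j$-subset of $n$ units, and let $x\in[0,1]^n$ have sum at most $3j$. Comparison with sampling with replacement gives

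$$\mathbb E\exp\Big(\sum_{i\in J}x_i\Big)\le\Big(1+\frac{3(e-1)j}n\Big)^j\le e^{6j^2/n}.$$

With $\omega(n,j)=6j^2/n+L$, it follows that

$$\Pr\Big(\sum_{i\in J}x_i>\omega(n,j)\Big)\le e^{-L}. \tag{5}$$

For $j=\min\{n,b\}$, we also have

$$\frac{j^2}{\omega(n,j)}\ge\frac{\min\{n,b^2\}}{7L}. \tag{6}$$

Each construction below draws a feasible $B$ and a family $\mathcal E\subseteq\mathcal C[B]$ of fixed size $M$. For each feasible $Z$, the probability that $Z$ contains more than $\sigma^2$ members of $\mathcal E$ will be at most $2e^{-L}\le1/(2(q+1))$. The draw is independent of $\mathcal Z$. By a union bound and averaging, some realization of $c=\mathbf 1_{\mathcal E}$ satisfies the hypothesis of Lemma 9. Hence

$$1+\mathrm{Reg}_q(H)\gtrsim\frac{M}{\sigma L^{d/2}}.$$

Since $L\lesssim\log(2q)$, it suffices to arrange $M^2/\sigma^2\gtrsim\Phi^2/L^d$ on a graph that does not depend on $q$. We describe each graph by its bags. Separate pieces are joined into one tree arbitrarily, and each unused candidate gets a bag of its own.

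**Isolated candidates.** Suppose $\min\{k,\eta\}<4d$, so that $\Phi^2\lesssim\min\{r,k^2\}$. Take the edgeless graph and a uniform $k$-set $B$, and let $\mathcal E$ be its singletons. By (5) we may take $\sigma^2=\omega(r,k)$, and (6) gives the required bound.

From now on assume $k,\eta\ge4d$.

**Shared cores.** Put $a=\lfloor\eta/2\rfloor$, $b=\lfloor k/2\rfloor$ and $g=\max\{1,\lfloor b/a\rfloor\}$. Take $g$ disjoint cores, each with $a$ candidates. Then

$$\tfrac12\max\{a,b\}\le ga\le\max\{a,b\}\le r/2.$$

Add $n=\min\{r-ga,\,gha\}$ leaves, so that $n\gtrsim\min\{r,h(k+\eta)\}$. Each core has a path of $h$ bags. Each of these bags contains the core and at most $a$ leaves, and each leaf lies in exactly one bag. The load is at most $\eta$ and the span is at most $h$.

Let $j=\min\{n,b\}$ and $i=\min\{a,b\}$. The set $B$ contains a uniform $j$-subset $J$ of the leaves. If $a\le b$, it also contains all cores. If $a>b$, there is one core, and $B$ contains a uniform $b$-subset of it. In either case $|B|\le2b\le k$.

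Let $\mathcal E$ consist of the cliques formed by a leaf of $J$ and $d-1$ vertices of $B$ in that leaf's core. Then $M=j\binom i{d-1}\gtrsim ji^{d-1}$.

Fix a feasible $Z$, and note that $k\le3b$. By (5), except with probability $2e^{-L}$, we have $|Z\cap J|\le\omega(n,j)$ and each core meets $Z\cap B$ in at most $\omega(a,i)$ vertices. The second bound is automatic when $a\le b$. We may thus take $\sigma^2=\omega(n,j)\,\omega(a,i)^{d-1}$. By (6),

$$\frac{M^2}{\sigma^2}\gtrsim\frac{R_1\min\{\eta,k^2\}^{d-1}}{L^d},\qquad R_1=\min\{r,k^2,h(k+\eta)\}.$$

**Disjoint cliques.** Suppose $\eta\le k$. Take $n=\lfloor r/\eta\rfloor$ disjoint bags $Y_1,\dots,Y_n$ of size $\eta$, and put $j=\lfloor k/\eta\rfloor\le n$. Let $B$ be the union of a uniform choice of $j$ bags. Let $\mathcal E$ consist of the $d$-subsets of the chosen bags, so that $M=j\binom\eta d$.

For feasible $Z$, the weights $x_i=|Z\cap Y_i|/\eta$ sum to at most $2j$, and $Z\cap Y_i$ has at most $x_i\binom\eta d$ subsets of size $d$. By (5) we may take $\sigma^2=\binom\eta d\omega(n,j)$. By (6),

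$$\frac{M^2}{\sigma^2}\gtrsim\frac{R_2\,\eta^{d-1}}L,\qquad R_2=\min\{r,k^2/\eta\}.$$

We have $R\le R_1+R_2$, and $R_2\le R_1$ when $\eta>k$. Use shared cores if $R_1\ge R_2$, and disjoint cliques otherwise. ∎

### B.5 Proof of the Exact Order (Theorem 5)

Note that $r\ge k^3\ge8$. Since $\mathrm{Reg}_q\le2\,\mathrm{Err}_q$, it suffices to bound $\mathrm{Err}_q$ from above and $1+\mathrm{Reg}_q$ from below.

#### B.5.1 Upper Bound

Put

$$\rho=\min\{1,\sqrt{(\ln r)/\eta}\},\qquad\delta=\tfrac12(\rho/2)^{d-1}.$$

Let $P$ be a multilinear polynomial of degree at most $d-1$ on $\{\pm1\}^m$, where $m<\eta$. Suppose its supremum norm is one and is attained at $x$. Apply Chebyshev's extremal inequality to the polynomial $t\mapsto P(tx)$. It gives

$$1\le(2/\rho)^{d-1}\max_{|t|\le\rho}|P(tx)|.$$

So $|P(tx)|\ge2\delta$ for some $|t|\le\rho$.

For uniform $z\in\{\pm1\}^m$, we have $P(tx)=\mathbb E[\varphi(z)P(z)]$, where $\varphi(z)=\prod_i(1+tx_iz_i)$. This is a probability density, and $\mathbb E\varphi^2=(1+t^2)^m\le r$. Splitting according to whether $|P(z)|>\delta$ gives

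$$2\delta\le\delta+\sqrt{r\Pr(|P(z)|>\delta)}.$$

Hence $\Pr(|P(z)|>\delta)\ge\delta^2/r$.

These polynomials form a space of dimension $n\le\eta^{d-1}$. Its unit sphere has a $\delta/2$-net of size at most $(5/\delta)^n$. By a union bound, some set $Q$ of $O(nr\delta^{-2}\log(5/\delta))$ points contains, for each net element, a point where its absolute value exceeds $\delta$. Thus $\|P\|_\infty\le(2/\delta)\|P\|_Q$ for every $P$ in the space.

For each $v\in S$, identify the subsets of $N^+(v)$ with such a cube. The function $\partial_vG(A)=G(A\cup\{v\})-G(A)$ has degree at most $d-1$ on it. Query $A$ and $A\cup\{v\}$ for every $A\in Q$. These sets are feasible because $\eta\le k$. Query also $\varnothing$. Grouping cliques by their first vertex gives

$$G(B)=G(\varnothing)+\sum_{v\in B}\partial_vG\big(B\cap N^+(v)\big).$$

The queries are therefore $N$-norming with

$$N=1+4k/\delta\lesssim k\,(1+\eta/\log r)^{(d-1)/2}.$$

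Since $\delta^{-2}\lesssim\eta^{d-1}$ and $\eta\le r^{1/3}$, their number is $O_d(r^{(2d+4)/3}\log r)$. For $d\ge2$, this is at most $r^{d+1}$ once $r$ exceeds a constant depending on $d$, and Lemma 6 gives the bound. For smaller $r$, the $D\le r^{d+1}$ clique queries give amplification $O_d(1)$ by (1).

#### B.5.2 Lower Bound

Take a core of $a=\lfloor\eta/2\rfloor$ candidates and $n=r-a\ge r/2$ leaves. Use a path of bags, each containing the core and one leaf. The load is $a+1\le\eta$.

Let $J$ be a uniform set of $b=\lfloor k/2\rfloor$ leaves, and let $y$ be independent uniform signs on the core. Put

$$t=\lceil3(\gamma+2)\rceil,\qquad u=\sqrt{2a(\gamma+2)\ln r}.$$

For $p\in\{0,d-1\}$, define

$$g(A)=\frac{|A\cap J|}t\Big(\frac1u\sum_{i\in A\cap\text{core}}y_i\Big)^p.$$

For $p=0$ the second factor is omitted, and if $a=0$ we use only $p=0$. Each term of the multilinear expansion involves one leaf and at most $d-1$ core vertices. Hence $g\in\mathcal G$.

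For a fixed feasible $Z$,

$$\Pr(|Z\cap J|\ge t)\le(kb/n)^t\le(k^2/r)^t\le r^{-t/3}\le r^{-\gamma-2}.$$

By Hoeffding's inequality, the sum of the signs in $Z$ exceeds $u$ in absolute value with probability at most $2r^{-\gamma-2}$. Since $|\mathcal Z|\le2r^\gamma$, the event $\|g\|_{\mathcal Z}>1$ has probability at most $6/r^2<1/4$.

With probability at least $1/2$, at least $a/2$ signs are positive. The union of $J$ with the positive core vertices is feasible, and $g$ then has value at least $(b/t)(a/2u)^p$ there. By (2), the regret on $Tg$, averaged over $J$, $y$ and the seed, is at least

$$\frac b{4t}\Big(\frac a{2u}\Big)^p-1.$$

For some fixed $J$ and $y$, the expected regret is at least this average. Taking the better value of $p$ gives

$$1+\mathrm{Reg}_q(H)\ge c_{d,\gamma}\,k\,(1+\eta/\log r)^{(d-1)/2}$$

for a constant $c_{d,\gamma}>0$. ∎
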